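# Exact Robust Optimization over Matroids Under Uncorrelated Ellipsoidal Uncertainty Takes Θ(n^{4/3}) Nominal Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many nominal problems must be solved to minimize $\boldsymbol c'\boldsymbol x+\Omega\sqrt{\boldsymbol d'\boldsymbol x}$ over the bases of a matroid that is accessible only through a linear optimization routine. For $n$ elements, rank $r$ with $22\le r\le n/2$, and at most $k\ge3$ distinct variances, the worst-case number is $\Theta(\min\{rk,\,nr^{1/3}\})$. In terms of $n$ alone it is $\Theta(n^{4/3})$. The lower bound holds for adaptive randomized algorithms that may submit arbitrary cost vectors, so finding one robust optimum is as expensive as solving the entire parametric problem. We also show that the worst-case number of iterations of the Frank-Wolfe type algorithm of Bertsimas and Sim has the same order, and that this order is attained on transversal matroids. Finally, when all nonzero variances are equal, we show that the better of their two bounds for additive approximation is optimal up to a constant factor.

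## 1 Introduction

A central aim of robust discrete optimization is to reduce a robust problem to a small number of nominal ones. Under budgeted uncertainty, $n+1$ nominal problems always suffice [2]. Under general ellipsoidal uncertainty, Buchheim [4] shows that exponentially many can be necessary. Buchheim and Kurtz [5] survey the area.

Bertsimas and Sim [3] study the intermediate case of uncorrelated data, in which the robust objective is $\boldsymbol c'\boldsymbol x+\Omega\sqrt{\boldsymbol d'\boldsymbol x}$. They observe that some optimal solution minimizes $(\boldsymbol c+\theta\boldsymbol d)'\boldsymbol x$ for a suitable $\theta$, so that $\binom n2+1$ nominal problems suffice over a matroid. Related parametric methods appear in Ishii et al. [13] and Hassin and Tamir [12], and recently in [1]. Bertsimas and Sim also give an additive approximation method (see Nikolova [17] for multiplicative guarantees) and a Frank-Wolfe type algorithm. The latter averages about seven iterations on random instances over uniform matroids with up to 20,000 elements.

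The closest earlier results concern the size of the parametric problem. Dey [7] proves that a matroid of rank $r$ has $O(nr^{1/3})$ parametric breakpoints, and Eppstein [11] constructs matroids that attain this bound. However, an algorithm that seeks one solution need not visit all breakpoints. A basis of minimum ratio $\boldsymbol c'\boldsymbol x/\boldsymbol d'\boldsymbol x$ belongs to the same parametric family, yet binary search over the crossing values of $\theta$ finds it with $O(\log n)$ nominal problems (compare Megiddo [16]). Katoh and Tokuyama [15] and Chan [6] give other problems in which one parametric solution is found without listing the rest.

We ask whether the robust problem admits such a shortcut. We know of no earlier superlinear lower bound for it over matroids. For $22\le r\le n/2$ and at most $k\ge3$ distinct variances, put
$$L=\min\{rk,\ nr^{1/3}\}.$$
Our results are as follows.

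(a) If the matroid is accessible only through the nominal routine, exact solution takes $\Theta(L)$ nominal problems in the worst case, even with randomization. In particular, uncorrelated ellipsoids are more expensive than budgeted uncertainty sets already over matroids.

(b) The Frank-Wolfe type algorithm of [3] takes $\Theta(L)$ iterations in the worst case over matroids. The lower bound is attained on explicit transversal matroids.

(c) If all variances lie in $\{0,d_{\max}\}$, additive accuracy $\epsilon$ takes $\Theta(1+\min\{n,\ \Omega^{1/2}(nd_{\max})^{1/4}\epsilon^{-1/2}\})$ nominal problems in the worst case, even over matroids. The upper bounds here are those of [3].

Two ingredients come from earlier work. The use of line arrangements with many incidences to create parametric breakpoints is due to Eppstein [11]. Hiding a basis in a paving matroid is a classical device; see Jensen and Korte [14] and Doron-Arad et al. [8]. The new construction combines them so that each of $\Theta(L)$ hidden sets would beat every visible basis for one fixed objective, while no cost vector tests more than one of them.

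**Structure of the paper.** Section 2 defines the model and derives the upper bounds. Section 3 develops the tools for the lower bounds. Sections 4, 5 and 6 prove (a), (b) and (c), respectively. Section 7 lists the questions that remain.

## 2 Formulation of the Oracle Model

Let $M$ be a matroid of rank $r$ on a set $E$ of $n$ elements. We identify a basis with its incidence vector and write $c(B)=\sum_{e\in B}c_e$. For $\boldsymbol d\ge\boldsymbol 0$ we consider
$$\begin{array}{rl}\text{minimize}&G(B)=c(B)+f(d(B))\\ \text{subject to}&B\text{ is a basis of }M.\end{array}\tag{1}$$
Throughout, $f$ is a fixed concave function on $[0,\infty)$, differentiable on $(0,\infty)$, with $f''(w_0)<0$ at some $w_0>0$. Uncorrelated ellipsoidal uncertainty is the case $f(w)=\Omega\sqrt w$ with $\Omega>0$. Since all bases have the same size, we can make the costs in any instance positive by adding a constant.

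An algorithm knows $n,r,\boldsymbol c,\boldsymbol d$ and $f$. In a *nominal call* it submits any vector in $\mathbb R^E$ and receives the minimum cost basis found by the greedy algorithm, with ties broken by index. We count only these calls.

The answer to a call is determined by the ranks of the prefixes of the sorted order. Our lower bounds hold even if a call returns the ranks of all sets in any chosen nested family. They therefore also apply to rank and independence queries.

For $\boldsymbol d>\boldsymbol 0$, the Frank-Wolfe type algorithm [3, Algorithm 2] starts from a number $\theta_0$. It obtains $B_j$ from a call with costs $\boldsymbol c+\theta_j\boldsymbol d$, sets $\theta_{j+1}=f'(d(B_j))$, and stops when $d(B_{j+1})=d(B_j)$. One of the two starting values proposed in [3] is $\theta_0=f'(d(E))$.

The upper bounds follow from known results.

**Proposition 1** *If $\boldsymbol d$ takes at most $k$ values, Problem (1) can be solved with $O(\min\{rk,nr^{1/3}\})$ nominal calls. The number of iterations of the Frank-Wolfe type algorithm obeys the same bound.*

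**Proof :** Let $Z(\theta)=\min_B\,c(B)+\theta d(B)$ for $\theta\in\mathbb R$. By Dey's theorem [7], $Z$ has $O(nr^{1/3})$ linear pieces.

It also has at most $r(k-1)+1$ pieces. Indeed, a small generic perturbation of $\boldsymbol c$ does not decrease their number. After the perturbation, each breakpoint exchanges one element for another of smaller variance. If we number the variances $1,\dots,k$ in increasing order, each exchange decreases the sum of these numbers over the basis.

By concavity, Problem (1) has an optimum at a lower vertex of the convex hull of the points $(d(B),c(B))$. These vertices correspond to the pieces of $Z$. The method of Eisner and Severance [10] finds a basis for every piece with a number of calls linear in the number of pieces.

Finally, the variance of the returned basis is nonincreasing in $\theta$, and $f'$ is nonincreasing. Hence the sequence $\theta_j$ is monotone, as noted in [3]. The algorithm stops once two consecutive values coincide or lie in the interior of the same piece. ■

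We use three standard facts about matroids [9, 18].

**(M1)** Call $F:2^E\to\mathbb Z$ a *polymatroid function* if it is nondecreasing and submodular and $F(\emptyset)=0$. The sets $I$ with $|A|\le F(A)$ for all $A\subseteq I$ are the independent sets of a matroid $M(F)$, in which $Q$ has rank
$$\min_{A\subseteq Q}\ F(A)+|Q\setminus A|.\tag{2}$$

**(M2)** If $F$ is a sum of matroid rank functions, a set is independent in $M(F)$ exactly when it is a disjoint union of independent sets, one from each summand.

**(M3)** Let $\mathcal H$ be a family of $u$-element proper subsets of a ground set, any two of which share at most $u-2$ elements. The function equal to $u-1$ on $\mathcal H$ and to $\min\{|A|,u\}$ elsewhere is a matroid rank function. The bases of this *sparse paving matroid* are the $u$-element sets outside $\mathcal H$.

## 3 Structural Results

We first give a condition under which many possible changes to a matroid must be tested one at a time.

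**Proposition 2** *Let $F,F_1,\dots,F_N$ be polymatroid functions with $F_j\ge F$, such that $M=M(F)$ and all $M_j=M(F_j)$ have the same rank. Let $\mathcal D_j=\{A:F_j(A)>F(A)\}$, and suppose that*
$$A\in\mathcal D_j,\quad A'\in\mathcal D_{j'},\quad A\subseteq A'\qquad\Longrightarrow\qquad j=j'.\tag{3}$$
*Choose $j$ uniformly at random. A randomized algorithm making at most $T$ nominal calls to $M_j$ outputs a basis of $M_j$ that is not a basis of $M$ with probability at most $(T+1)/N$.*

**Proof :** Say that $Q$ *detects* $j$ if its ranks in $M$ and $M_j$ differ. Put $\tilde F(A)=F(A)-|A|$. If $Q$ detects $j$, then by (2) every minimizer of $\tilde F$ over the subsets of $Q$ lies in $\mathcal D_j$.

Suppose that $Q\subseteq Q'$ detect $j$ and $j'$, and let $A$ and $A'$ be the respective minimizers. Submodularity and the optimality of $A$ give
$$\tilde F(A\cup A')\le\tilde F(A')+\tilde F(A)-\tilde F(A\cap A')\le\tilde F(A').$$
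Thus $A\cup A'$ is a minimizer for $Q'$, and it lies in $\mathcal D_{j'}$. It contains $A\in\mathcal D_j$, so $j=j'$. A nested family therefore detects at most one index.

Fix the random choices of the algorithm and run it on $M$, allowing at most $T$ calls. The calls detect at most $T$ indices, and the output, if there is one, detects at most one more. For every other $j$ the run on $M_j$ is identical, and its output has the same rank in $M_j$ as in $M$. Averaging over the random choices proves the claim. ■

We next replace $f$ by a quadratic model. Give each element a line $\ell_e(t)=a_e+s_et$, and write $\ell_B=\sum_{e\in B}\ell_e$. For a quadratic polynomial $h$ with leading coefficient $\kappa>0$, define
$$\Phi(B)=\min_{t\in\mathbb R}\ \ell_B(t)+h(t),$$
and let $t(B)$ be the minimizer.

**Proposition 3** *Let $n\ge2r$. For every small $\tau>0$ there are vectors $\boldsymbol c$ and $\boldsymbol d>\boldsymbol 0$, with $d_e$ depending only on $s_e$, and an increasing affine function $\Theta_\tau$, with the following properties. Here $B$ ranges over all $r$-element sets and limits are taken as $\tau\to0$.*

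*(a) $G(B)=\alpha+\beta(\Phi(B)+o(1))$, where $\alpha$ and $\beta>0$ do not depend on $B$.*

*(b) For each $\theta$, the values $c(B)+\theta d(B)$ and $\ell_B(\Theta_\tau(\theta))$ order the sets $B$ in the same way.*

*(c) $\Theta_\tau(f'(d(B)))\to t(B)$ and $\Theta_\tau(f'(d(E)))\to-\infty$.*

**Proof :** After translating $t$ and dropping a constant, we may assume that $h(t)=\kappa t^2$. Then
$$\Phi(B)=a(B)-\frac{s(B)^2}{4\kappa},\qquad t(B)=-\frac{s(B)}{2\kappa}.$$
With $\Lambda=2\kappa|f''(w_0)|$, set
$$d_e=\frac{w_0}{r}+\tau s_e,\qquad c_e=\Lambda\tau^2a_e-f'(w_0)\tau s_e,\qquad \Theta_\tau(\theta)=\frac{\theta-f'(w_0)}{\Lambda\tau}.$$
Taylor expansion at $w_0$ gives $G(B)=f(w_0)+\Lambda\tau^2(\Phi(B)+o(1))$, which is (a). Part (b) follows from
$$c_e+\theta d_e=\theta w_0/r+\Lambda\tau^2\ell_e(\Theta_\tau(\theta)).$$
The first limit in (c) follows from $f'(d(B))=f'(w_0)-|f''(w_0)|\tau s(B)+o(\tau)$. For the second, $d(E)\ge3w_0/2$ when $\tau$ is small, so that $f'(d(E))\le f'(3w_0/2)<f'(w_0)$. ■

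Sections 4 and 5 use the same arrangement of lines, which we now describe. Given $22\le r\le n/2$ and $k\ge3$, define the positive integers
$$m=\lfloor(r/22)^{1/3}\rfloor,\quad q=2m^3,\quad v=\min\{m,\lfloor k/3\rfloor\},\quad p=\min\left\{\left\lfloor\frac n{22q}\right\rfloor,\left\lfloor\frac k{3v}\right\rfloor\right\}.$$
They satisfy
$$4q\le r,\qquad 11pq\le n/2,\qquad 3pv\le k,\qquad pqv\ge L/528.\tag{4}$$
Only the last inequality needs an argument. We have $q\ge r/88$ and $m\ge r^{1/3}/6$. If $p=\lfloor k/(3v)\rfloor$, then $pv\ge k/6$, so $pqv\ge rk/528$. Otherwise $\lfloor k/(3v)\rfloor\ge2$, which forces $v=m$. In that case $pq\ge n/44$, so $pqv\ge nr^{1/3}/264$.

The following is an affine image of the standard grid with many point-line incidences.

**Proposition 4** *There are numbers $y_0,\dots,y_{q-1}\in[0,36m^5]$ and a set $\mathcal G$ of at most $3q/2$ affine functions with the following properties. The functions have $v$ distinct slopes, which have absolute value at most $18m^2$ and differ pairwise by at least $4$. For each $i$ and each of these slopes, exactly one $g\in\mathcal G$ of that slope satisfies $g(i)=y_i$.*

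**Proof :** Write $i=2m^2\alpha+\beta$ with integers $0\le\alpha<m$ and $0\le\beta<2m^2$, and put $y_i=36m^4\alpha$. Let $\mathcal G$ consist of the functions
$$g(t)=\frac{36m^4(t-j)}{2m^2+u},\qquad 0\le u<v,\quad -m^2<j<2m^2,\quad u,j\in\mathbb Z.$$
There are at most $3m^3$ of them. The equation $g(i)=y_i$ is equivalent to $j=\beta-u\alpha$, and this value lies in the allowed range. Distinct slopes differ by at least $36m^4/(3m^2)^2=4$. ■

We use $q$ *tracks* $i=0,\dots,q-1$ and $p$ *blocks* $b=1,\dots,p$. The *corner* of track $i$ in block $b$ is
$$t_{b,i}=\begin{cases}(b-1)q+i,&b\text{ odd},\\ bq-1-i,&b\text{ even}.\end{cases}$$
Each of the integers $0,\dots,pq-1$ is a corner exactly once, and $t_{b,i}+t_{b+1,i}=2bq-1$.

The map $i\mapsto t_{b,i}$ is a translation or a reflection. It carries $\mathcal G$ to a family $\mathcal G_b$ that has the properties of Proposition 4 at the points $(t_{b,i},y_i)$. We write $\sigma_g$ for the slope of $g\in\mathcal G_b$, and call $g$ *incident* to track $i$ if $g(t_{b,i})=y_i$.

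For a small $\delta>0$, the *rails* of track $i$ and their lower envelope are
$$\rho_{b,i}(t)=\delta y_i-i-2\sum_{l=1}^b(t-t_{l,i})\quad(b=0,\dots,p),\qquad P_i(t)=\min_b\rho_{b,i}(t).$$
A rail attaining the minimum is *current* at $t$. At $t_{b,i}$ the current rail changes from $\rho_{b-1,i}$ to $\rho_{b,i}$.

Define $\mu_1(t)=-t$ and $\mu_{b+1}(t)=\mu_b(t)-2t+2bq-1$. Induction on $b$ gives
$$\rho_{b-1,i}(t)=\mu_b(t)+\delta y_i+(t-t_{b,i}),\qquad \rho_{b,i}(t)=\mu_b(t)+\delta y_i-(t-t_{b,i}).\tag{5}$$
Consequently,
$$P_i(t)\le\mu_b(t)+\delta y_i-|t-t_{b,i}|,\tag{6}$$
with equality when $t_{b,i}$ is a corner of track $i$ nearest to $t$. Thus, in block $b$, the tracks turn one after another close to the common line $\mu_b$.

## 4 Exact Solution over Matroids

**Theorem 1** *Let $22\le r\le n/2$ and $k\ge3$. There are vectors $\boldsymbol c$ and $\boldsymbol d>\boldsymbol 0$, with $\boldsymbol d$ taking at most $k$ values, for which the following holds. Any randomized algorithm that solves Problem (1) with probability at least $1/2$ on every matroid of rank $r$ on $E$ makes at least $L/1056-1$ nominal calls in the worst case.*

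We first construct the instance. Fix $\delta=1/(7200m^5)$, so that $\delta$, $\delta|\sigma_g|$ and $\delta|y_i-y_j|$ are all at most $1/200$. The elements are as follows.

- Each rail $\rho_{b,i}$ has one *key*, with line $\rho_{b,i}$, and three *fillers*, each with line $\rho_{b,i}+1/2$.
- Each $g\in\mathcal G_b$ has two *twins*, each with line
$$\mu_b(t)+\tfrac14+\delta g(t)+\delta^2(\sigma_g^2-4)/8.$$

This uses at most $4q(p+1)+3pq\le n/2$ elements. We add a set $C$ of $r-4q$ elements, which will belong to every basis, and then loops until there are $n$ elements. The added elements have the zero line. The number of distinct slopes is at most $p+1+pv\le k$.

Let $E_i$ consist of the keys and fillers of track $i$, the twins of all functions incident to track $i$, and certain *foreign keys*. These are the keys of the rails $\rho_{b,j}$, $j\ne i$, that lie above the parallel rail $\rho_{b,i}$.

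For $i\ne j$, Eq. (5) shows that $\rho_{b-1,j}-\rho_{b-1,i}$ and $\rho_{b,j}-\rho_{b,i}$ are within $1/200$ of the nonzero integers $t_{b,i}-t_{b,j}$ and $t_{b,j}-t_{b,i}$, respectively. This has two consequences.

**(K1)** The line of every foreign key in $E_i$ lies at least $199/200$ above $P_i$.

**(K2)** For every $j\ne i$ and every block $b$, one of the keys of $\rho_{b-1,j}$ and $\rho_{b,j}$ belongs to $E_i$.

A *hidden set* of track $i$ consists of the keys of $\rho_{b-1,i}$ and $\rho_{b,i}$, for some $b$, and the two twins of one $g\in\mathcal G_b$ incident to track $i$. Let $\mathcal H_i$ be the family of these sets. There are $pqv$ hidden sets in all.

Two members of $\mathcal H_i$ share at most two elements. By (M3), $\mathcal H_i$ defines a sparse paving matroid of rank four on $E_i$. Let $r_i$ be its rank function, and put
$$F(A)=|A\cap C|+\sum_{i=0}^{q-1}r_i(A\cap E_i),\qquad M=M(F).$$
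For $H\in\mathcal H_i$, define $F_H$ and $M_H=M(F_H)$ in the same way, with $H$ removed from $\mathcal H_i$. We have $F(E)=F_H(E)=r$, and $C$ together with the keys and fillers of the rails $\rho_{0,i}$ is independent. Hence all these matroids have rank $r$.

We separate the hidden sets of a track from its other four-element sets by a smooth barrier. Let $x_i(t)$ be the distance from $t$ to the nearest corner of track $i$, and define
$$\psi(x)=\tfrac32-\big(\max\{1-2x,0\}\big)^2,\qquad \phi_i(t)=4P_i(t)+\psi(x_i(t)).$$

**Proposition 5** *(a) If $I\subseteq E_i$, $|I|=4$ and $I\notin\mathcal H_i$, then $\ell_I(t)\ge\phi_i(t)$ for all $t$.*

*(b) If $H\in\mathcal H_i$ comes from $g\in\mathcal G_b$, then $\ell_H(t_H)=\phi_i(t_H)-\delta^2$, where $t_H=t_{b,i}-\delta\sigma_g/4$.*

**Proof :** Fix $t$, and let $t_{b,i}$ be a nearest corner of track $i$. Put $z=t-t_{b,i}$ and $x=|z|$. Call $\ell_e(t)-P_i(t)$ the *height* of $e\in E_i$. We must compare the total height of four elements with $\psi(x)$.

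The keys of $\rho_{b-1,i}$ and $\rho_{b,i}$, which we call the *near keys*, have heights $0$ and $2x$ in some order. By (6), a twin of an incident $g\in\mathcal G_b$, which we call a *near twin*, has height
$$\tfrac14+x+\delta\sigma_gz+\delta^2(\sigma_g^2-4)/8=\tfrac14+x-2x^2+\Delta_g,\tag{7}$$
where
$$\Delta_g=2(z+\delta\sigma_g/4)^2-\delta^2/2.$$
In particular, this height is at least $\frac14+\frac{199}{200}x-\frac1{200}$.

Every other element of $E_i$ has height at least $1/2$. This is clear for fillers, and it follows from (K1) for foreign keys. The other corners of the track are at distance at least $1/2$ from $t$, so its other keys have height at least $1$. For the same reason, (6) shows that twins from other blocks have height at least $\frac14+\frac{199}{400}-\frac1{200}$.

*Case 1: $x\ge1/3$.* All elements except one near key have height at least $1/2$. The total is at least $3/2\ge\psi(x)$.

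*Case 2: $1/8\le x<1/3$.* All elements except the near keys have height at least $\min\{\frac14+x,\frac12\}-\frac1{100}$. Considering $x\le1/4$ and $x\ge1/4$ separately, we see that any four elements have total height at least
$$\min\{\tfrac12+4x,\ \tfrac32\}-\tfrac4{100}.$$
This exceeds $\psi(x)$, because $\psi(x)=\frac12+4x-4x^2\le\frac12+4x-\frac1{16}$ and $\psi(x)\le\frac32-\frac19$.

*Case 3: $x<1/8$.* Put $u=\frac14+x-2x^2$. Then $\psi(x)=2x+2u$, which is the total height of the near keys plus $2u$. Each near key has height below $u-3/32$. Each near twin has height at least $u-\delta^2/2$. Every remaining element has height above $u+1/8$.

A four-element set that omits a near key, or uses one of the remaining elements, therefore has total height at least $\psi(x)+3/32-2\delta^2>\psi(x)$. Any other four-element set consists of both near keys and two near twins, belonging to functions $g$ and $g'$. By (7), its total height is $\psi(x)+\Delta_g+\Delta_{g'}$.

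If $g\ne g'$, their slopes differ by at least $4$. The inequality $2\alpha^2+2\beta^2\ge(\alpha-\beta)^2$ then gives
$$\Delta_g+\Delta_{g'}\ge\delta^2(\sigma_g-\sigma_{g'})^2/16-\delta^2\ge0.$$
If $g=g'$, the set is hidden. This proves (a). At $t=t_H$ we are in Case 3 and $2\Delta_g=-\delta^2$, which proves (b). ■

**Proof of Theorem 1 :** We first show that the barriers add up to a parabola. At a corner of track $i$, the slope of $4P_i$ falls by $8$ and the slope of $\psi(x_i(t))$ rises by $8$. Since also $\psi'(1/2)=0$, the function $\phi_i$ is continuously differentiable. Its second derivative is $-8$ within distance $1/2$ of a corner of the track, and zero elsewhere.

The unit intervals centered at the corners of all tracks tile $J=[-\frac12,pq-\frac12]$. Hence $-\sum_i\phi_i$ agrees on $J$ with a quadratic $h$ of leading coefficient $4$, and continues along tangents of $h$ outside $J$. Thus
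$$h(t)+\sum_i\phi_i(t)\ge0\quad\text{for all }t,\qquad\text{with equality on }J.\tag{8}$$
We define $\Phi$ using this $h$.

By (M2), a basis $B$ of $M$ is a disjoint union of $C$ and four-element sets $I_i\subseteq E_i$ with $I_i\notin\mathcal H_i$. Proposition 5(a) and (8) give $\Phi(B)\ge0$.

For $H\in\mathcal H_i$, let $B_H$ consist of $C$, $H$, and, for every $j\ne i$, the key and fillers of the rail of track $j$ that is current at $t_H$. By (M2) this is a basis of $M_H$. For $j\ne i$ we have $x_j(t_H)>1/2$, so the four elements of track $j$ contribute $4P_j(t_H)+3/2=\phi_j(t_H)$. Since $t_H\in J$, Proposition 5(b) and (8) give $\Phi(B_H)\le-\delta^2$.

Choose $\boldsymbol c$ and $\boldsymbol d$ by Proposition 3. For small enough $\tau$, we have $G(B_H)<G(B)$ for every hidden set $H$ and every basis $B$ of $M$. No optimal basis of $M_H$ is therefore a basis of $M$.

It remains to verify (3). For $H\in\mathcal H_j$, the inequality $F_H(A)>F(A)$ holds exactly when $A\cap E_j=H$. Suppose that $A\subseteq A'$, that $A\cap E_j=H\in\mathcal H_j$, and that $A'\cap E_i=H'\in\mathcal H_i$. Then $H\cap E_i\subseteq H'$. If $i\ne j$, then by (K2) the set $H\cap E_i$ contains a key of track $j$, whereas $H'$ contains none. Hence $i=j$, and so $H=H'$.

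By Proposition 2, an algorithm with $T$ calls and success probability at least $1/2$ satisfies $T+1\ge pqv/2$. The theorem follows from (4). ■

Proposition 1 and Theorem 1 together give result (a). Taking $r=\lfloor n/2\rfloor$ and $k=n$ yields the following.

**Corollary 1** *For every $\Omega>0$, the worst-case number of nominal calls needed to minimize $\boldsymbol c'\boldsymbol x+\Omega\sqrt{\boldsymbol d'\boldsymbol x}$ over the bases of an $n$-element matroid is $\Theta(n^{4/3})$, for both deterministic and randomized algorithms.*

## 5 The Worst Case of the Frank-Wolfe Type Algorithm

Theorem 1 does not apply to the Frank-Wolfe type algorithm, which may stop at a local optimum. We show that a different placement of the same lines forces it to pass through every incidence.

**Theorem 2** *Let $22\le r\le n/2$ and $k\ge3$. There are a transversal matroid of rank $r$ on $n$ elements and vectors $\boldsymbol c$ and $\boldsymbol d>\boldsymbol 0$, with $\boldsymbol d$ taking at most $k$ values, on which the Frank-Wolfe type algorithm started at $\theta_0=f'(d(E))$ makes at least $L/528$ iterations.*

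**Proof :** In each block $b$, order the slopes of $\mathcal G_b$ as $\sigma_1>\dots>\sigma_v$; we suppress their dependence on $b$. Put $\zeta_j=-\sigma_j/2$, so that $\zeta_{j+1}\ge\zeta_j+2$. Define
$$\nu_1=0,\qquad \nu_{j+1}=\nu_j+(\sigma_j-\sigma_{j+1})(\zeta_j-1).$$
The difference $(\sigma_{j+1}\zeta+\nu_{j+1})-(\sigma_j\zeta+\nu_j)$ has the sign of $\zeta_j-1-\zeta$. Hence, for $l<v$,
$$j=l+1\ \text{ is the unique minimizer of }\ \sigma_j\zeta_l+\nu_j.\tag{9}$$

Take one element for each rail, with that rail as its line. For each $g\in\mathcal G_b$ of slope $\sigma_j$, take one element with line
$$\ell_g(t)=\mu_b(t)-\tfrac13+\delta\big(g(t-\tfrac13)+1-\zeta_v\big)+\delta^2\nu_j.$$
In this proof $\delta>0$ is sufficiently small in terms of $n$.

Let $S_i$ consist of the rails of track $i$ and the elements $g$ incident to it. The bases are the systems of distinct representatives of $S_0,\dots,S_{q-1}$ and of $r-q$ new singleton sets. We add loops to reach $n$ elements, and give all new elements the zero line. By (4), this is a transversal matroid of rank $r$ on $n$ elements, with at most $k$ slopes. We omit the singletons from the notation.

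For $w=0,\dots,pq$, let $R_w$ be the basis formed by the rails that are current at $w-1/2$. Its total slope is $-2w$. If $w=t_{b,i}$, obtain $R_{w,j}$ from $R_w$ by replacing the rail of track $i$ with the incident element of $\mathcal G_b$ of slope $\sigma_j$. Its total slope is $-2w-1+\delta\sigma_j$. With $h(t)=(t+1/6)^2$, we have
$$t(R_w)=w-\tfrac16,\qquad t(R_{w,j})=w+\tfrac13+\delta\zeta_j.\tag{10}$$

We determine the minimum weight basis at each of these times. Let $g\in\mathcal G_b$ have slope $\sigma_j$ and be incident to track $i$, and put $z=t-t_{b,i}$. By (6),
$$\ell_g(t)-P_i(t)\ge|z|-\tfrac13+\delta\big(\sigma_j(z-\tfrac13)+1-\zeta_v\big)+\delta^2\nu_j,\tag{11}$$
with equality when $|z|\le1/2$.

At the times (10), every corner other than $w$ is at distance at least $2/3-O(\delta)$, and the corresponding right-hand sides of (11) are positive. For each track that does not turn at $w$, the current rail is therefore its unique cheapest element. For the track that turns at $w$, there are three cases.

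- At $t(R_w)$, expression (11) equals $-\frac16+\delta(\zeta_j+1-\zeta_v)+O(\delta^2)$. It is negative, and uniquely smallest for $j=1$.
- At $t(R_{w,l})$ with $l<v$, it equals $\delta(\zeta_l+1-\zeta_v)+\delta^2(\sigma_j\zeta_l+\nu_j)$. It is negative, and by (9) uniquely smallest for $j=l+1$.
- At $t(R_{w,v})$, it equals $\delta+O(\delta^2)>0$. The new current rail is the unique cheapest element.

In every case the cheapest elements of the sets $S_i$ are distinct, so they form the unique minimum weight basis. Thus, if $B'$ follows $B$ in the sequence
$$R_0,\ R_{0,1},\dots,R_{0,v},\ R_1,\ R_{1,1},\dots,R_{pq-1,v},\ R_{pq},\tag{12}$$
then $B'$ is the unique minimum weight basis at $t(B)$, and hence in a neighborhood of $t(B)$. Moreover, $R_0$ is the unique minimum weight basis for all sufficiently negative $t$, because $\rho_{0,i}$ has strictly the largest slope in $S_i$.

Fix $\delta$, and choose $\boldsymbol c$ and $\boldsymbol d$ by Proposition 3 with $\tau$ small. By parts (b) and (c) of that proposition, the algorithm follows (12). The total slope, and with it $d(B)$, decreases strictly along (12), so the algorithm does not stop on the way. It makes at least $pq(v+1)\ge L/528$ iterations. ■

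## 6 Additive Approximation with Identical Variances

In this section $f(w)=\Omega\sqrt w$, and every variance is $0$ or $d_{\max}$. That is, all uncertain costs have the same variance. Put
$$K=\Omega^{1/2}(nd_{\max})^{1/4}\epsilon^{-1/2}.$$
For any feasible set in $\{0,1\}^n$, Bertsimas and Sim [3] show that $n+1$ nominal problems give an exact solution, and that $O(1+K)$ give a solution within an additive $\epsilon$. We show that the smaller of these bounds has the right order.

**Theorem 3** *Suppose that $N=\lfloor\min\{n/4,K/9\}\rfloor\ge1$. There are a rank $r$, a cost vector $\boldsymbol c$ and a vector $\boldsymbol d\in\{0,d_{\max}\}^n$ for which the following holds. Any randomized algorithm that solves Problem (1) within an additive $\epsilon$, with probability at least $1/2$ on every matroid of rank $r$ on $E$, makes at least $N/2-1$ nominal calls in the worst case.*

**Proof :** Put $u=2N$, $\lambda=\lfloor n/(2u)\rfloor$ and $r=\lambda u\ge n/4$. Form $2u$ disjoint groups $U_1,\dots,U_u,V_1,\dots,V_u$ of $\lambda$ elements each. Any remaining elements are loops. The elements of the groups $U_j$ have variance $d_{\max}$, and all others have variance zero.

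Let
$$\chi(j)=\Omega\sqrt{\lambda d_{\max}j},\qquad \gamma=\frac{\Omega\sqrt{\lambda d_{\max}}}{8u^{3/2}}\ \ge\ \frac{\epsilon K^2}{64N^2}\ >\ \epsilon.$$
On $(0,u]$ we have $\chi''\le-2\gamma$. Put $\tilde\chi(j)=\chi(j)+\gamma$ for odd $j$ and $\tilde\chi(j)=\chi(j)$ for even $j$, and let $D_j=\tilde\chi(j)-\tilde\chi(j-1)$. For $1\le j<u$ it follows that
$$D_j-D_{j+1}\ge4\gamma\quad(j\text{ odd}),\qquad D_j-D_{j+1}\ge0\quad(j\text{ even}).\tag{13}$$
Give $U_j$ total cost $-D_j/2$ and $V_j$ total cost $D_j/2$, divided equally among their elements.

Consider selections of $u$ whole groups, exactly $j$ of which are of type $U$. By (13), a cheapest one is
$$H_j=\{U_1,\dots,U_j,V_{j+1},\dots,V_u\}.$$
With $G_0=\tilde\chi(u)/2$, its objective value is $G_0-\tilde\chi(j)+\chi(j)$. This equals $G_0$ for even $j$ and $G_0-\gamma$ for odd $j$. For odd $j$, every other such selection costs at least $(D_j-D_{j+1})/2\ge2\gamma$ more. Hence every selection outside $\mathcal H=\{H_j:j\text{ odd}\}$ has value at least $G_0$.

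The $N$ members of $\mathcal H$ pairwise share at most $u-2$ groups. Let $\bar r$ be the rank function of the sparse paving matroid that they define on the groups. Write $\pi(A)$ for the set of groups that meet $A$, and put
$$F(A)=\lambda\,\bar r(\pi(A)).$$
For odd $j$, define $F_j$ in the same way with $H_j$ removed from $\mathcal H$. These are polymatroid functions. Their matroids have rank $r$, since $F(E)=F_j(E)=r$ and the union of the groups of $H_0$ is independent. We have $F_j(A)>F(A)$ exactly when $\pi(A)=H_j$, so (3) holds.

Let $B$ be a basis of $M(F)$, and put $z_W=|B\cap W|/\lambda$ for each group $W$. By (M1), $z(S)\le\bar r(S)$ for every set $S$ of groups, and the coordinates of $z$ sum to $u$. By Edmonds' description of the base polytope [9], $z$ is a convex combination of incidence vectors of selections outside $\mathcal H$. The objective is concave in $z$, so $G(B)\ge G_0$.

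On the other hand, the union of the groups of $H_j$ is a basis of $M(F_j)$ with value $G_0-\gamma<G_0-\epsilon$. Thus no basis of $M(F)$ is within $\epsilon$ of the optimum over $M(F_j)$. Proposition 2 completes the proof. ■

## 7 Conclusions

Over general matroids, the $\binom n2+1$ nominal problems of Bertsimas and Sim can be reduced to order $n^{4/3}$ and no further. In the worst case, neither randomization nor a free choice of cost vectors saves more than a constant factor over listing all parametric solutions. Their Frank-Wolfe type algorithm can take the same order of steps to reach a local optimum. For identical nonzero variances, their approximation bounds are already of the best possible order.

Theorems 1 and 3 concern algorithms that learn the matroid through an oracle. They do not rule out faster methods for an explicitly given uniform or graphic matroid, and the worst case of the Frank-Wolfe type algorithm on these two classes remains open. We also leave open the exact order of additive approximation over matroids with arbitrary variances when $K$ exceeds $n$.
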